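\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bJ}{{\bf J}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}

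\begin{document}
\title{High-SNR Sum Capacity of Rayleigh Massive MISO with Fewer RF Chains than Users, and the Load at Which Stable Layered Precoders Attain It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a downlink in which $n$ antennas serve $\delta n$ single-antenna users through $\kappa n$ peak-limited radio frequency chains, and the active antennas may change with every symbol. The channel is real, has i.i.d.\ Gaussian entries and is known to all terminals. The limit $n\to\infty$ is taken first. For $\kappa<\min(1,\delta)$, we determine the mean sum capacity per antenna up to a term that vanishes at high signal-to-noise ratio (SNR). Although the users do not cooperate, it exceeds the capacity of the best data-independent selection by the binary entropy of $\kappa$, a gain of $12$ dB when half of the antennas are active. We then consider layered dirty-paper coding followed by a symbol-wise precoder that is stable, meaning approximately Lipschitz in the symbols, with arbitrary dependence on the channel. At every SNR and load, the best sum rate of this class equals the value of a scalar stochastic control problem. It is approached by a precoder that uses $O(n^2)$ operations per symbol, the outer codes not being counted. Finally, this rate meets the capacity at high SNR if and only if $\delta\ge\delta_c(\kappa)$, where $\delta_c$ is an explicit threshold with $\kappa<\delta_c(\kappa)\le3$.
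\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{arge} antenna arrays allow one base station to serve many users at once \cite{marzetta}. In such a massive multiple-input single-output (MISO) system, much of the cost lies in the radio frequency (RF) chains and in the dynamic range of their amplifiers. Antenna selection lowers this cost by connecting $k$ RF chains to $n>k$ antennas through switches.

Classically, the selected subset depends on the channel alone \cite{molisch,asaad}. A more recent line of work lets it depend on the data as well. Bereyhi, Sedaghat and M\"uller studied such precoders by the replica method \cite{bereyhi}; see \cite{nakanishi} for the underlying sparse approximation problem. Ma, Kammoun, Alouini and Al-Naffouri \cite{ma} gave a rigorous analysis of two of them under a peak constraint, the $\ell_1$-norm precoder and its thresholded version, and found that thresholding can improve performance. These works evaluate particular designs. They leave open how much information the hardware can carry, and how much of it an efficient precoder can deliver.

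Two groups of information-theoretic results come close to these questions. For a single receiver with many antennas, the choice of the active antennas is itself a message \cite{mesleh}, and its contribution to the high-SNR capacity has been quantified \cite{guoalouini}. That receiver finds the subset by processing all channel outputs together, which single-antenna users cannot do. For users that do not cooperate, the sum capacity is known under an average power constraint \cite{caire,vjg,vt,yu}. It is attained by Gaussian inputs, which are neither sparse nor bounded.

In this paper, we work with the real i.i.d.\ Gaussian channel and the hardware of \cite{ma}. There are $m$ users, and $n\to\infty$ with $m/n\to\delta$ and $k/n\to\kappa\in(0,1)$. We prove three results.
\begin{enumerate}
\item For $\kappa<\delta$, we find the mean sum capacity per antenna up to a term that vanishes at high SNR (Theorem \ref{th:capacity}). Data-dependent selection adds the whole entropy of the switch network, $\frac1n\log\binom nk$, to it. The converse holds for all codes.
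\item For every SNR and load, we find the best rate of layered dirty-paper coding followed by a stable symbol-wise precoder (Theorem \ref{th:stable}). The class contains both precoders of \cite{ma} when their ridge parameter is positive. The optimum is approached by a precoder of quadratic complexity.
\item For $\kappa<\delta$, this class reaches the capacity at high SNR exactly when $\delta\ge\delta_c(\kappa)$ (Theorem \ref{th:threshold}). In particular, $m$ of order $k\log^2(en/k)$ suffices. In the nonempty range $\kappa<\delta<\delta_c(\kappa)$, the class loses a positive number of nats per antenna.
\end{enumerate}

The main new ingredient is a link between information rates and the motion of a single antenna signal. If the symbols are revealed gradually, the conditional mean of each antenna signal is a martingale that must end at a value permitted by the hardware. The Gaussian min-max theorem limits the interference that can be cancelled while this martingale moves, and an information inequality turns that limit into a bound on the rate. Conversely, any admissible martingale can be driven by the users' own dirty-paper codewords, and the two bounds coincide.

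Several ideas are borrowed. Theorem \ref{th:capacity} evaluates the bounds of Marton \cite{marton} and Sato \cite{sato}, with a worst-case noise in the spirit of \cite{caire,yu}. Our precoder is an incremental message passing algorithm, a technique introduced in \cite{montanari,ams} and developed for rectangular matrices in \cite{mz}. Sharp limits for Lipschitz algorithms were obtained by Huang and Sellke for spin glasses \cite{hs}. Huang, Sellke and Sun \cite{hss} obtained them for perceptron-type problems, through control problems with budget constraints of the same type as \eqref{eq:budget} below. Those works optimize a given cost function, whereas our objective is a mutual information. Our converse also places no restriction on how the channel is processed, and it replaces the branching overlap gap property by a martingale representation. Its use of many directions at once to strengthen concentration follows Subag \cite{subag}. The martingale that attains capacity is Eldan's stochastic localization \cite{eldan}.

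The paper is organized as follows. Section \ref{sec2} describes the model and the metrics. Section \ref{sec3} gives the sum capacity, and Section \ref{sec4} treats stable precoders. Section \ref{sec5} concludes. The proofs are in the appendices, the last of which states the known results that we use.

{\noindent\bf Notations.} Logarithms are natural. We write $h_b$ for the binary entropy function, $\mathsf H$ for entropy and $\sh$ for differential entropy. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle{\bf a}\rangle$ the average of the entries of ${\bf a}$. The matrix $\bH_S$ consists of the columns of $\bH$ indexed by $S$, $\bH_S^+$ is its pseudo-inverse, and $\bPi_S$ projects onto its range. The function ${\rm clip}$ projects onto $[-\sqrt P,\sqrt P]$. Scalar functions act entry-wise on vectors. Positive constants $C,c$ do not depend on $n$ and may change between lines.

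\section{System model}\label{sec2}
In each channel use, the $m$ users observe the entries of
$$
\by=\bH\bx+\bz,\qquad \bz\sim\mathcal N(0,\sigma^2{\bf I}_m),\quad\sigma>0 .
$$
With $k$ RF chains of peak power $P$, the transmitted vector must lie in
$$
\mathcal X:=\{\bx\in\R^n:\ \|\bx\|_0\le k,\ \|\bx\|_\infty\le\sqrt P\}.
$$
\begin{assumption}\label{ass:regime}
As $n\to\infty$, $m/n\to\delta\in(0,\infty)$ and $k/n\to\kappa\in(0,1)$, while $P$ and $\sigma$ stay fixed.
\end{assumption}
\begin{assumption}\label{ass:channel}
The entries of $\bH$ are i.i.d.\ $\mathcal N(0,1/n)$. The matrix is constant over a codeword and known to all terminals.
\end{assumption}

\noindent{\bf Sum capacity.} Let $\sC(\bH)$ be the sum capacity of this broadcast channel with independent messages. Let $\sC^{\rm fix}(\bH)$ be the maximum, over all $S$ with $|S|=k$, of the sum capacity when $\bx$ must also be supported on $S$. We study
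$$
\sC_n:=\tfrac1n\E\,\sC(\bH),\qquad \sC^{\rm fix}_n:=\tfrac1n\E\,\sC^{\rm fix}(\bH).
$$

\noindent{\bf Layered precoders and their rates.} An $L$-layer precoder is a measurable map
$$
\bx=F(\bH,\omega,\bxi_1,\dots,\bxi_L)\in\mathcal X
$$
applied in every channel use. Here $\omega$ is an independent random seed, and the $\bxi_\ell\sim\mathcal N(0,{\bf I}_m)$ are independent. The entry $\xi_{\ell,i}$ is the symbol of user $i$ in layer $\ell$. Other constellations are obtained as functions of these symbols; for instance, BPSK corresponds to ${\rm sign}(\bxi_1)$.

The layers are encoded in order. The encoder of layer $\ell$ therefore knows $\cG_\ell:=(\bH,\omega,\bxi_1,\dots,\bxi_{\ell-1})$ and can use a dirty-paper code \cite{gp,costa}. We define
\begin{align}
R(F)&:=\frac1n\sum_{\ell,i}\ \sup_U\big[I(U;y_i|\bH)-I(U;\cG_\ell|\bH)\big],\label{eq:R}\\
\overline R(F)&:=\frac1n\sum_{\ell,i}I(\xi_{\ell,i};y_i\,|\,\cG_\ell),\label{eq:Rbar}
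\end{align}
where $U$ ranges over the functions of $(\xi_{\ell,i},\cG_\ell)$ with $I(U;\cG_\ell|\bH)<\infty$.

The rate $R(F)$ is achievable by Lemma \ref{lem:marton}. Indeed, the auxiliaries that precede $U$ are functions of $\cG_\ell$ and of symbols independent of $(U,\cG_\ell)$. Thus $R(F)\le\sC_n$. The quantity $\overline R(F)$ is the rate obtained if all earlier layers are disclosed to the receivers. The chain rule gives $R(F)\le\overline R(F)$.

\begin{definition}[Stability]\label{def:stable}
A sequence of $L$-layer precoders $F=F_n$, with $L$ fixed, is stable if the following holds. For every $\eta>0$ there are $K<\infty$ and measurable $\R^n$-valued maps $F'=F'_n$ that are $K$-Lipschitz in $(\bxi_1,\dots,\bxi_L)$ for each $(\bH,\omega)$ and satisfy $\limsup_n\frac1n\E\|F-F'\|^2\le\eta$.
\end{definition}

The dependence on $\bH$ is unrestricted, so a stable precoder may be the product of unlimited training on the given channel. As an example, the $\ell_1$-norm precoder of \cite{ma} minimizes $\|\bH\bx-\sqrt\rho\,\bs\|^2+\lambda_2\|\bx\|^2+\lambda_1\|\bx\|_1$ over $\|\bx\|_\infty\le\sqrt P$. For $\lambda_2>0$, it is $\sqrt{\rho/(4\lambda_2)}$-Lipschitz in $\bs$. The sign function is a mean-square limit of Lipschitz functions. So is thresholding at a level in $(0,\sqrt P)$, since the limiting law in \cite[Theorem 2]{ma} has no atom there. Both precoders of \cite{ma} are thus stable with $L=1$, when they are tuned to a sparsity of at most $\kappa$ and any $o(n)$ excess entries are set to zero.

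\section{Sum capacity of joint antenna selection and precoding}\label{sec3}
For $\kappa<\delta$, define
\begin{equation}\label{eq:Cstar}
\sC^\star(\sigma):=h_b(\kappa)+\frac\kappa2\log\frac{2\kappa P}{\pi e^2\sigma^2}+\frac{\delta-\kappa}2\log\frac{\delta}{\delta-\kappa}.
\end{equation}
\begin{theorem}[Sum capacity at high SNR]\label{th:capacity}
Under Assumptions \ref{ass:regime} and \ref{ass:channel}, if $\kappa<\delta$, then
$$
\lim_{\sigma\to0}\limsup_{n\to\infty}\big|\sC_n-\sC^\star(\sigma)\big|=0,\qquad
\lim_{\sigma\to0}\limsup_{n\to\infty}\big|\sC^{\rm fix}_n+h_b(\kappa)-\sC^\star(\sigma)\big|=0 .
$$
\end{theorem}
\begin{proof}See Appendix \ref{app:capacity}.\end{proof}

At high SNR, letting the selection depend on the data is therefore equivalent to multiplying $P$ by $e^{2h_b(\kappa)/\kappa}$. This is $12.0$ dB for $\kappa=1/2$ and $19.5$ dB for $\kappa=1/4$. The gain is the same for every $\delta>\kappa$, although the SNR needed to approach it depends on $\delta$. No user has to decode the subset. The gain arises because the $\binom nk$ subspaces spanned by the matrices $\bH_S$ have almost disjoint neighborhoods in $\R^m$, and Marton coding converts their total volume into rate.

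\section{Joint antenna selection and precoding via layered encoding}\label{sec4}
\subsection{Motivation}
The code behind Theorem \ref{th:capacity} must find user codewords that lie jointly near $\bH\mathcal X$. This involves the combinatorial search that the relaxations in \cite{ma} are designed to avoid. We now determine what stable precoders can achieve.

\subsection{The scalar control problem}
A \emph{design} consists of a real martingale $X_t=X_0+\int_0^ta_s\,dB_s$, $t\in[0,1]$, and two deterministic functions $b,d\in L^2[0,1]$. Here $B$ is a Brownian motion in some filtration, $X_0$ may be random, and $a$ is progressively measurable and square integrable. With
$$
\alpha_t:=\E|a_t|,\qquad q_t:=(\E a_t^2)^{1/2},
$$
we require that $|X_1|\le\sqrt P$, that $\PP[X_1\ne0]\le\kappa$, and that
\begin{equation}\label{eq:budget}
\delta\big[(q_t-b_t)^2+d_t^2\big]\le\alpha_t^2\quad\text{for almost every }t .
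\end{equation}
Set $N_t:=\sigma^2+\int_t^1(b_s^2+d_s^2)\,ds$. The value of the design is
\begin{equation}\label{eq:J}
\cJ(b,d):=\frac\delta2\int_0^1\frac{d_t^2}{N_t}\,dt=\frac\delta2\Big[\log\frac{N_0}{\sigma^2}-\int_0^1\frac{b_t^2}{N_t}\,dt\Big],
\end{equation}
and $\cR^\star(\sigma)$ denotes the supremum of $\cJ$ over all designs.

The variable $X_t$ represents the signal of a typical antenna once a fraction $t$ of the layers has been encoded. The next layer brings each user a useful power $d_t^2dt$ and an interference power $b_t^2dt$. Earlier layers are removed by dirty-paper coding, while later ones act as noise.

We will use four elementary facts. Changing the sign of $dB$, we may take $a\ge0$. The problem is invariant under deterministic time changes, so any finite time interval may be used. The second form in \eqref{eq:J} increases with $|d|$, so we may assume equality in \eqref{eq:budget}. Finally, $\cJ$ is Lipschitz on bounded subsets of $L^2\times L^2$.

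\subsection{The incremental precoder}\label{sec:precoder}
The precoder uses i.i.d.\ bounded seeds $\omega_1,\dots,\omega_n$, one per antenna, whose first coordinates form an initial vector $\bx_0$. Its parameters are bounded positive Lipschitz functions $f_1,\dots,f_L$, numbers $\beta_2,\dots,\beta_L\in[-1,1]$ and a threshold $t_x$. Put $\beta_1=\beta_{L+1}=0$ and $\chi(w):=L\tanh(w/L)$. For independent standard Gaussian variables $W_1,\dots,W_L$, let
$$
A_\ell:=f_\ell(\omega_1,W_1,\dots,W_{\ell-1}),\qquad \bar\alpha_\ell:=\E[A_\ell\chi'(W_\ell)],\qquad \bar q_\ell:=\big(\E[A_\ell^2\chi(W_\ell)^2]\big)^{1/2}.
$$
For $\ell=1,\dots,L$, omitting the terms that contain $\beta_1$, compute
\begin{equation}\label{eq:iamp}
\begin{aligned}
\bu_\ell&=\sqrt{1-\beta_\ell^2}\;\bxi_\ell-\beta_\ell\,\bg_{\ell-1},&\qquad
\bw_\ell&=\frac{\bH^T\bu_\ell}{\sqrt\delta}+\frac{\sqrt\delta\,\beta_\ell}{\bar q_{\ell-1}}\,\bv_{\ell-1},\\
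\bv_\ell&=f_\ell(\omega,\bw_1,\dots,\bw_{\ell-1})\,\chi(\bw_\ell),&
\bg_\ell&=\frac1{\bar q_\ell}\Big(\bH\bv_\ell-\frac{\bar\alpha_\ell}{\sqrt\delta}\,\bu_\ell\Big).
\end{aligned}
\end{equation}
With $\tilde\bx:=\bx_0+\sum_\ell\bv_\ell$, transmit $\bx={\rm clip}(\tilde\bx){\bf 1}_{\{|\tilde\bx|\ge t_x\}}$, or $\bx=0$ if more than $k$ entries survive.

Each layer sends new symbols and cancels part of the interference of the preceding layer. The factors $f_\ell$ scale the step of each antenna so that its signal ends near an admissible value. The cost per channel use is $2L+1$ matrix-vector products, including $\bH\bx_0$, and $O(n)$ further operations.

\subsection{Asymptotic performance characterization of stable precoders}
\begin{theorem}[Best rate of stable precoders]\label{th:stable}
Under Assumptions \ref{ass:regime} and \ref{ass:channel}, the following holds for every $\sigma>0$.
\begin{enumerate}
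\item[(a)] Every stable sequence of layered precoders satisfies $\limsup_n\overline R(F)\le\cR^\star(\sigma)$.
\item[(b)] For every $\epsilon>0$, there are parameters independent of $n$ for which the incremental precoder is stable and satisfies $\liminf_nR(F)\ge\cR^\star(\sigma)-\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:converse} for (a) and Appendix \ref{app:achieve} for (b).\end{proof}

\subsection{The critical load}
Let $X^\star$ be $0$ with probability $1-\kappa$ and uniform on $[-\sqrt P,\sqrt P]$ otherwise. Let $M(\gamma)$ be the minimum mean-square error of estimating $X^\star$ from $\sqrt\gamma X^\star+Z$, where $Z\sim\mathcal N(0,1)$ is independent. Define
\begin{equation}\label{eq:deltac}
\delta_c(\kappa):=\sup_{\gamma>0}\big(-\gamma^2M'(\gamma)\big).
\end{equation}
By scaling, $\delta_c$ does not depend on $P$.

\begin{proposition}\label{prop:deltac}
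There is an absolute constant $C$ such that, for every $\kappa\in(0,1)$,
$$
\kappa<\delta_c(\kappa)\le\min\{3,\ C\kappa\log^2(e/\kappa)\}.
$$
\end{proposition}
\begin{proof}See Appendix \ref{app:deltac}.\end{proof}

\begin{theorem}[When stable precoders attain capacity]\label{th:threshold}
Let $\kappa\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\delta\ge\delta_c(\kappa)$, then $\lim_{\sigma\to0}[\sC^\star(\sigma)-\cR^\star(\sigma)]=0$.
\item[(b)] If $\kappa<\delta<\delta_c(\kappa)$, then $\liminf_{\sigma\to0}[\sC^\star(\sigma)-\cR^\star(\sigma)]>0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices \ref{app:if} and \ref{app:onlyif}.\end{proof}

Together, the three theorems show that for $\delta\ge\delta_c$ the incremental precoder collects the whole high-SNR gain $h_b(\kappa)$ with no search over subsets. For $\kappa<\delta<\delta_c$, the gain is still present in the capacity, but stable layered precoders miss part of it, whatever they compute from $\bH$.

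\section{Conclusion}\label{sec5}
For the large real Rayleigh downlink with fewer peak-limited RF chains than users, we found the high-SNR sum capacity and the load above which stable layered precoders attain it. We also found the best rate of these precoders at every SNR.

The capacity at finite SNR is not determined here; we obtain the lower bound $\cR^\star(\sigma)$. The gap in Theorem \ref{th:threshold}(b) is proved for the class of Definition \ref{def:stable}. It is not proved for all efficient encoders, nor for precoders that mix several channel uses. Our complexity count covers the precoder and excludes the outer dirty-paper codes.

\appendices

\section{Study of the sum capacity}\label{app:capacity}
\noindent{\bf Organization of the proof.} We first show that all submatrices $\bH_S$ behave alike. The upper bound then follows by concentrating the noise in the subspace chosen by the transmitter, and the lower bound by Marton coding.

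Constants in this appendix do not depend on $\sigma\le1$, and $o(\cdot)$ refers to $n\to\infty$. Put $v:=\sigma^2m/k$ and $\Lambda:=\int_0^\kappa\log(\delta-u)\,du$. Evaluating the integral gives
\begin{equation}\label{eq:Cv}
\sC^\star(\sigma)=h_b(\kappa)+\frac\Lambda2+\kappa\log(2\sqrt P)-\frac\kappa2\log(2\pi ev)+o(1).
\end{equation}

\subsection{Uniform properties of the submatrices}
Let $C_0:=2+2\sqrt\delta$. With probability tending to one, $\|\bH\|\le C_0$ and, for all $S$ with $|S|=k$,
\begin{equation}\label{eq:uniform}
\|\bH_S^+\|\le C,\qquad \sum_{i=1}^m\Big|[\bPi_S]_{ii}-\frac km\Big|\le n^{3/4},\qquad \log\det(\bH_S^T\bH_S)\le n\Lambda+o(n).
\end{equation}
Each bound follows from a union bound over at most $2^n$ sets. For the first, use Lemma \ref{lem:rmt}(ii) with a large constant $t$; recall that $m-k\ge cn$.

For the second, write $\bPi_S={\bf O}\bPi_0{\bf O}^T$ with $\bPi_0$ fixed and ${\bf O}$ Haar distributed on $SO(m)$. For each of the $2^m$ diagonal sign matrices ${\bf D}$, the function ${\rm tr}[{\bf D}(\bPi_S-\frac km{\bf I})]$ has mean zero and is $2\sqrt m$-Lipschitz in ${\bf O}$. By Lemma \ref{lem:rmt}(iii), it exceeds $n^{3/4}$ with probability at most $e^{-cn^{3/2}}$.

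For the third, the log-determinant has the law of $\sum_{j=0}^{k-1}\log(\chi^2_{m-j}/n)$ with independent chi-square variables. Its mean is $n\Lambda+o(n)$, and it is at most
$$
\sum_j\log\frac{m-j}n+\sum_j\Big(\frac{\chi^2_{m-j}}{m-j}-1\Big).
$$
By Bernstein's inequality, the last sum exceeds $n^{3/4}$ with probability at most $e^{-cn^{3/2}}$.

The capacity $\sC(\bH)$ and the quantity $I({\bf X};{\bf U})$ used below are at most $\frac m2\log(1+C\|\bH\|^2/\sigma^2)$. Hence the exceptional channels contribute $o(n)$ to their expectations.

\subsection{Upper bound}
Fix $\bH$ satisfying \eqref{eq:uniform} and $\epsilon\in(0,1)$. Assign to each $\bx\in\mathcal X$ a set $S=S(\bx)$ of size $k$ that contains its support. With independent $\bg,\bg'\sim\mathcal N(0,{\bf I}_m)$, define
$$
\by':=\bH\bx+\bz',\qquad \bz':=\sqrt{1-\epsilon}\,{\bf D}_S\bPi_S\bg+\sqrt\epsilon\,\sigma\bg',\qquad {\bf D}_S:={\rm diag}\big(\sigma[\bPi_S]_{ii}^{-1/2}\big).
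$$
Given $\bx$, each $z_i'$ is $\mathcal N(0,\sigma^2)$. By Lemma \ref{lem:marton}(ii), $\sC(\bH)$ is at most the supremum of
\begin{equation}\label{eq:sato}
I(\bx;\by')\le\log\binom nk+\sh(\bPi_S\by'|S)+\sh(\bPi_S^\perp\bz'|S)-\sh(\bz'|S),
\end{equation}
where the entropies of projections are taken in their subspaces.

By \eqref{eq:uniform},
$$
\|{\bf D}_S\bPi_S-\sqrt v\,\bPi_S\|_F^2=\sum_i\Big(\sigma-\sqrt{v[\bPi_S]_{ii}}\Big)^2\le vn^{3/4}.
$$
Therefore $\E\|\bPi_S^\perp\bz'\|^2\le\epsilon\sigma^2(m-k)+o(n)$. The map ${\bf A}\mapsto\log\det({\bf AA}^T+\epsilon\sigma^2{\bf I})$ is $\sqrt{m/(\epsilon\sigma^2)}$-Lipschitz in the Frobenius norm. Hence
$$
\sh(\bz'|S)\ge\frac k2\log(2\pi e(1-\epsilon)v)+\frac{m-k}2\log(2\pi e\epsilon\sigma^2)-o(n).
$$
The last two terms of \eqref{eq:sato} thus sum to at most $-\frac k2\log(2\pi e(1-\epsilon)v)+o(n)$.

Next, $\bPi_S\by'=\bH_S(\bx_S+\bH_S^+\bz')$ and $\E\|\bH_S^+\bz'\|_1\le C\sigma k$. We bound the entropy of each coordinate of $\bx_S+\bH_S^+\bz'$ by its cross-entropy with the density proportional to $\exp(-(|u|-\sqrt P)_+/\sqrt\sigma)$. This gives
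$$
\sh(\bPi_S\by'|S)\le\frac{n\Lambda}2+k\log(2\sqrt P+2\sqrt\sigma)+C\sqrt\sigma\,k+o(n).
$$
Letting $n\to\infty$ and then $\epsilon\to0$, we obtain $\limsup_n\sC_n\le\sC^\star(\sigma)+C\sqrt\sigma$ from \eqref{eq:Cv}. When $S$ is fixed, the same bound holds without $\log\binom nk$, uniformly in $S$.

\subsection{Lower bound}
Let $S$ be a uniformly random set of size $k$. Let ${\bf X}$ have i.i.d.\ entries uniform on $[-\sqrt P,\sqrt P]$ on $S$, and zeros elsewhere. With an independent ${\bf W}\sim\mathcal N(0,v{\bf I}_m)$, take the auxiliaries and the input to be
$$
{\bf U}:=\bH{\bf X}+{\bf W},\qquad \bx_S:={\rm clip}({\bf X}_S+\bH_S^+{\bf W}),\qquad \bx_{S^c}:=0 .
$$
Suppose that $\|\bH\|\le C_0$ and that \eqref{eq:uniform} holds. Given $S$, an entry $\zeta$ of $\bH_S^+{\bf W}$ is Gaussian with variance at most $Cv$. Given $\zeta$, clipping occurs with probability at most $|\zeta|/(2\sqrt P)$ and moves the entry by at most $|\zeta|$. The mean-square clipping error per entry is therefore at most $Cv^{3/2}$.

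Without clipping, ${\bf U}-\by$ would equal $\bPi_S^\perp{\bf W}-\bz$, whose mean square per user is $v(1-k/m)+\sigma^2=v$. It follows that $\frac1m\E\|{\bf U}-\by\|^2\le v(1+Cv^{1/4})$. Assigning $U_i$ to user $i$ in Lemma \ref{lem:marton}(i), we get
\begin{equation}\label{eq:martonlb}
\sC(\bH)\ge\sh({\bf U})-\sum_i\sh(U_i|y_i)\ge\sh({\bf U})-\frac m2\log(2\pi ev)-Cv^{1/4}n=I({\bf X};{\bf U})-Cv^{1/4}n .
\end{equation}
Since $\sh(\bPi_S{\bf U}|S)\ge\sh(\bH_S{\bf X}_S|S)$, averaging over $\bH$ yields
$$
I({\bf X};{\bf U}|\bH)=\log\binom nk-\mathsf H(S|{\bf U},\bH)+I({\bf X};{\bf U}|S,\bH)\ge n\sC^\star(\sigma)-\mathsf H(S|{\bf U},\bH)-o(n).
$$
The same calculation with a deterministic $S$ proves the lower bound for $\sC_n^{\rm fix}$.

It remains to bound $\mathsf H(S|{\bf U},\bH)$. Take a $\sqrt{vn}$-net of $\mathcal X$ with at most $2^n(C/\sqrt v)^k$ points, and let $\hat\bx$ minimize $\|{\bf U}-\bH\hat\bx\|$ over it. With probability tending to one, $\|\bH(\hat\bx-{\bf X})\|\le C\sqrt{vm}$.

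Put $\eta:=v^{(1-\kappa/\delta)/4}$. Given ${\bf X}$, a fixed net point at distance at least $\eta\sqrt n$ from ${\bf X}$ satisfies the last inequality with probability at most $(C\sqrt v/\eta)^m$. The union bound is $C^nv^{(\delta-\kappa)n/4+o(n)}$, which vanishes when $\sigma$ is small. Hence $\|\hat\bx-{\bf X}\|\le\eta\sqrt n$ with probability tending to one.

Declare antenna $j$ active when $|\hat x_j|\ge\sqrt\eta$. An error requires either $|\hat x_j-X_j|\ge\sqrt\eta$ or $0<|X_j|<2\sqrt\eta$. The expected fraction of errors is thus at most $C\sqrt\eta+o(1)$. Fano's inequality, applied to each antenna, gives $\mathsf H(S|{\bf U},\bH)\le nh_b(C\sqrt\eta+o(1))$. Since $\eta\to0$ as $\sigma\to0$, Theorem \ref{th:capacity} follows. \hfill$\square$

\section{Applying the Gaussian min-max theorem to stable precoders}\label{app:converse}
\noindent{\bf Organization of the proof.} We first prove a matrix form of \eqref{eq:budget} that holds for all Jacobians of bounded norm at once. We then attach a martingale and functions $b,d$ to an arbitrary precoder, and bound its rate by $\cJ(b,d)$. Stability is used only in the last step, to verify \eqref{eq:budget}.

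\subsection{A uniform inequality for Jacobians}
For $\bJ\in\R^{n\times m}$, put $\bG:=\bH\bJ$. Let $\mathsf a_j$ be the norm of row $j$ of $\bJ$. Let $\mathsf b_i$ be the norm of row $i$ of $\bG$ with its diagonal entry removed. Set
$$
\hat\alpha:=\langle\mathsf a\rangle,\qquad \hat q:=\langle\mathsf a^2\rangle^{1/2},\qquad \hat b:=\langle\mathsf b\rangle .
$$
\begin{lemma}\label{lem:key}
Fix $K,\eta>0$. With probability tending to one, $\|\bH\|\le C_0$ and every $\bJ$ with $\|\bJ\|\le K$ satisfies
$$
\delta\Big(\frac1m\|\bG\|_F^2-2\hat q\hat b+\hat q^2\Big)\le\hat\alpha^2+\eta .
$$
\end{lemma}
\begin{proof}
Fix a compact interval $\mathcal I\subset(0,\infty)$ and $\theta>0$.

\underline{Step 1: One column and fixed weights.} For ${\bf p}\in\mathcal I^n$, ${\bf r}\in\mathcal I^m$ and $l\le m$, define
$$
\psi_l(\bv,\by):=\langle{\bf p}\rangle\sum_j\frac{v_j^2}{p_j}-\|\by\|^2+\sum_{i\ne l}r_iy_i^2-\delta\big(1-\langle1/{\bf r}\rangle\big)\|\bv\|^2 .
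$$
Consider the primary problem
$$
\min_{\|\bv\|\le1,\ \|\by\|\le C_0}\ \max_{\|\bu\|\le4C_0}\ \bu^T(\bH\bv-\by)+\psi_l(\bv,\by).
$$
Its auxiliary problem in Lemma \ref{lem:gordon} is the minimum of $4C_0(A-D)_++\psi_l$, where
$$
\tilde\bg:=\|\bv\|\bg/\sqrt n,\qquad A:=\|\by-\tilde\bg\|,\qquad D:={\bf h}^T\bv/\sqrt n .
$$
The Cauchy--Schwarz inequality and the bound $2y_i\tilde g_i\le r_iy_i^2+\tilde g_i^2/r_i$ give
$$
D^2\le\frac1n\sum_jp_jh_j^2\sum_j\frac{v_j^2}{p_j},\qquad
A^2\ge\|\by\|^2+\|\tilde\bg\|^2-\sum_{i\ne l}\Big(r_iy_i^2+\frac{\tilde g_i^2}{r_i}\Big)-2C_0|\tilde g_l| .
$$
Apply Bernstein's inequality to the weighted sums of the $h_j^2$ and $g_i^2$, and a tail bound to $g_l/\sqrt n$. With probability at least $1-Ce^{-cn}$, every feasible $(\bv,\by)$ then satisfies $A\le2C_0$ and
$$
\psi_l\ge D^2-A^2-\theta\ge-2A(A-D)_+-\theta .
$$
On this event, the auxiliary value is at least $-\theta$.

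When $\|\bH\|\le C_0$, the choice $\by=\bH\bv$ is feasible in the primary problem. By Lemma \ref{lem:gordon} and homogeneity, $\psi_l(\bv,\bH\bv)\ge-2\theta\|\bv\|^2$ for all $\bv$ and $l$, with probability at least $1-Cme^{-cn}$. Take $\bv$ to be column $l$ of $\bJ$ and sum over $l$. For all $\|\bJ\|\le K$, this gives
\begin{equation}\label{eq:Psi}
\Psi:=\langle{\bf p}\rangle\sum_j\frac{\mathsf a_j^2}{p_j}-\|\bG\|_F^2+\sum_ir_i\mathsf b_i^2-\delta\big(1-\langle1/{\bf r}\rangle\big)\|\bJ\|_F^2\ge-2\theta K^2m .
\end{equation}

\underline{Step 2: All weights.} Let $\mathcal A_{{\bf p},{\bf r}}$ be the set of matrices of norm at most $C_0$ for which \eqref{eq:Psi} holds for all $\|\bJ\|\le K$. For large $n$, it has probability at least $1/2$, uniformly in the weights. The entries of $\bH$ have variance $1/n$. By Gaussian isoperimetry, $\bH$ therefore lies within Frobenius distance $\theta\sqrt n$ of $\mathcal A_{{\bf p},{\bf r}}$ with probability at least $1-e^{-\theta^2n^2/2}$. This survives a union bound over the $e^{Cn}$ weight vectors on a grid of mesh $\theta$.

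On the set $\|\bH\|\le C_0$, the function $\Psi$ is $C\sqrt n$-Lipschitz in $\bH$ for the Frobenius norm. This follows from $\|(\bH-\bH')\bJ\|_F\le K\|\bH-\bH'\|_F$ and $\|\bG\|_F\le C_0K\sqrt m$. It is also $Cn$-Lipschitz in the weights for the maximum norm. Hence, with probability tending to one, $\Psi\ge-C\theta n$ for all weights and all $\|\bJ\|\le K$. The constant does not depend on $\theta$.

\underline{Step 3: Choice of the weights.} Given $\epsilon>0$, take $p_j=\mathsf a_j+\epsilon$ and $r_i=(\hat q+\epsilon)/(\mathsf b_i+\epsilon)$. Since $\mathsf a_j\le K$ and $\mathsf b_i\le C_0K$, these weights lie in an interval $\mathcal I$ that does not depend on $n$. For this choice,
$$
-C\theta\le\frac\Psi n\le(\hat\alpha+\epsilon)\hat\alpha-\frac1n\|\bG\|_F^2+\frac mn(\hat q+\epsilon)\hat b-\delta\hat q^2+\delta\hat q(\hat b+\epsilon).
$$
The lemma follows by taking first $\epsilon$ and then $\theta$ small enough.
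\end{proof}

\subsection{From the precoder to a martingale}
Fix $(\bH,\omega)$; expectations and mutual informations are conditional on this pair until the last paragraph of the appendix. Let $\bB$ be an $m$-dimensional Brownian motion with filtration $\cF_t$, and set $\bxi_\ell=\sqrt L(\bB_{\ell/L}-\bB_{(\ell-1)/L})$. Then
$$
\bx_t:=\E[F|\cF_t]=\E F+\int_0^t\bJ_s\,d\bB_s .
$$
For $t\in[(\ell-1)/L,\ell/L)$, put $\tau_t:=\ell/L-t$. Differentiating the heat kernel gives
\begin{equation}\label{eq:Jt}
\bJ_t=\tau_t^{-1}\,\E\big[F\,(\bB_{\ell/L}-\bB_t)^T\,\big|\,\cF_t\big].
\end{equation}
Conditioning on the endpoint of the layer then shows that
\begin{equation}\label{eq:cov}
\E\big[F\,(\bB_{t'}-\bB_t)^T\,\big|\,\cF_t\big]=(t'-t)\,\bJ_t,\qquad t<t'\le\ell/L .
\end{equation}

With the notation of Lemma \ref{lem:key} applied to $\bJ_t$, define
$$
\alpha_t:=\E\hat\alpha,\qquad q_t:=(\E\hat q^2)^{1/2},\qquad b_t:=\E\hat b,\qquad d_t:=\Big(\frac1m\sum_i\E\big[G_{ii}^2+(\mathsf b_i-b_t)^2\big]\Big)^{1/2}.
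$$
Then $b_t^2+d_t^2=\frac1m\E\|\bG\|_F^2$. By It\^o's isometry, $N_t=\frac1m\sum_i\E\,{\rm Var}(y_i|\cF_t)$.

Choose an antenna $j$ uniformly at random at time $0$, and let $X_t:=[\bx_t]_j$. This martingale has volatility $\mathsf a_j$, so its functions $\alpha,q$ are those just defined. It satisfies $|X_1|\le\sqrt P$ and $\PP[X_1\ne0]\le k/n$. If $k/n>\kappa$, we replace $X$ by zero on an independent event of probability $1-\kappa n/k$. This changes $\alpha$ and $q$ by $o(1)$ in $L^2[0,1]$.

\subsection{The information inequality}
\begin{lemma}\label{lem:info}
Every layered precoder satisfies $\frac\delta m\sum_{\ell,i}I(\xi_{\ell,i};y_i|\bxi_1,\dots,\bxi_{\ell-1})\le\cJ(b,d)$.
\end{lemma}
\begin{proof}
Divide $[0,1]$ into cells $[t,t+\Delta]$ that refine the layers, and fix a user $i$. Let $O_t$ be the increment of $B_i$ over a cell, and let $T_t$ be the increment of the other $m-1$ coordinates. The variables $O_t$, $T_t$ and $\cF_t$ are independent.

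Conditioning on $\bxi_1,\dots,\bxi_{\ell-1}$ has the same effect as conditioning on $\cF_{(\ell-1)/L}$. Moreover, $\xi_{\ell,i}$ is a function of the $O_t$ in layer $\ell$. The chain rule and independence therefore give
$$
\sum_\ell I(\xi_{\ell,i};y_i|\bxi_1,\dots,\bxi_{\ell-1})\le\sum_tI(O_t;y_i|\cF_t).
$$
By independence again,
$$
\sum_t\big[I(O_t;y_i|\cF_t)+I(T_t;y_i|\cF_t)\big]\le\sum_tI(O_t,T_t;y_i|\cF_t)\le I(\bB;y_i)\le\frac12\log\frac{{\rm Var}(y_i)}{\sigma^2}.
$$

If a Gaussian variable has correlation $\varrho$ with $y_i$, their mutual information is at least $-\frac12\log(1-\varrho^2)\ge\varrho^2/2$. By \eqref{eq:cov}, given $\cF_t$, some linear function of $T_t$ has squared correlation $\mathsf b_i^2\Delta/{\rm Var}(y_i|\cF_t)$ with $y_i$. Hence, by the Cauchy--Schwarz inequality,
$$
\frac1m\sum_iI(T_t;y_i|\cF_t)\ge\frac\Delta{2m}\sum_i\E\frac{\mathsf b_i^2}{{\rm Var}(y_i|\cF_t)}\ge\frac{\Delta\,b_t^2}{2N_t}.
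$$
By Jensen's inequality, the average over $i$ of $\log{\rm Var}(y_i)$ is at most $\log N_0$. The function $b$ is continuous inside each layer. Letting $\Delta\to0$ and using Fatou's lemma, we obtain the second form in \eqref{eq:J}.
\end{proof}

\subsection{Proof of Theorem \ref{th:stable}(a)}
Fix $\eta>0$ and take $F'$ and $K$ from Definition \ref{def:stable}. Clipping $F'$ preserves its properties, so assume $\|F'\|_\infty\le\sqrt P$. Primes denote the quantities associated with $F'$. We have $\|\bJ_t'\|\le K\sqrt L$. Suppose that $\bH$ satisfies the conclusion of Lemma \ref{lem:key} with parameters $K\sqrt L$ and $\eta$.

The matrix $\bJ_t'$ is a function of a standard Gaussian vector, formed by $\bxi_1,\dots,\bxi_{\ell-1}$ and the normalized increment $\bB_t-\bB_{(\ell-1)/L}$. By \eqref{eq:Jt} and Bessel's inequality, this function is $K\tau_t^{-1/2}$-Lipschitz for the Frobenius norm. The Gaussian Poincar\'e inequality thus bounds the variances of $\hat\alpha'$ and $\hat q'$ by $K^2/(n\tau_t)$. Taking expectations in Lemma \ref{lem:key} gives
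\begin{equation}\label{eq:approxbudget}
\delta\big[(q_t'-b_t')^2+d_t'^2\big]\le\alpha_t'^2+\eta+C_{K,L}\min\{1,(n\tau_t)^{-1/2}\}.
\end{equation}
The integral of the last term over $[0,1]$ is $o(1)$.

Let $\varepsilon^2:=\frac1n\E\|F-F'\|^2=\frac1n\int_0^1\E\|\bJ_t-\bJ'_t\|_F^2\,dt$. By the triangle inequality, each of $\alpha,q,b,d$ is within $C\varepsilon$ of its primed version in $L^2[0,1]$. Here and below, $C$ does not depend on $K$ or $\eta$. By \eqref{eq:approxbudget}, the function
$$
\Big(\sqrt{\delta[(q_t-b_t)^2+d_t^2]}-\alpha_t\Big)_+
$$
therefore has $L^2$ norm at most $C(\varepsilon+\sqrt\eta)+o(1)$.

Shrink the vector $(q_t-b_t,d_t)$ radially, keeping $q_t$ fixed, until \eqref{eq:budget} holds. The result is a design. The $L^2$ norms of $\alpha,q,b,d$ are bounded in terms of $P$ and $\delta$, so the Lipschitz property of $\cJ$ gives
$$
\cJ(b,d)\le\cR^\star(\sigma)+C(\varepsilon+\sqrt\eta)+o(1).
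$$

Now use Lemma \ref{lem:info} and average over $(\bH,\omega)$. The mean of $\varepsilon$ is at most $\sqrt\eta+o(1)$. On the exceptional channels, $\cJ\le\frac\delta2\log(1+C\|\bH\|^2/\sigma^2)$, so they contribute $o(1)$. Thus $\limsup_n\overline R(F)\le\cR^\star(\sigma)+C\sqrt\eta$, and $\eta$ is arbitrary. \hfill$\square$

\section{Study of the incremental precoder}\label{app:achieve}
\noindent{\bf Organization of the proof.} Fix a design with $a\ge0$, $d\ge0$ and equality in \eqref{eq:budget}. We discretize it, apply state evolution to \eqref{eq:iamp}, and evaluate Costa's auxiliaries. The limit $n\to\infty$ is taken before $L\to\infty$.

\subsection{Choice of the parameters}
There is a measurable $\beta:[0,1]\to[-1,1]$ such that
$$
b_t=q_t-\alpha_t\beta(t)/\sqrt\delta,\qquad d_t=\alpha_t\sqrt{(1-\beta(t)^2)/\delta}.
$$
Choose the $\beta_\ell$ so that the corresponding step functions, of mesh $1/L$, converge to $\beta$ in measure.

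Approximate $a$ in $L^2(dt\times\PP)$ by nonnegative adapted step processes of mesh $1/L$. Write their values as $\sqrt LA_\ell$, and put $W_\ell:=\sqrt L(B_{\ell/L}-B_{(\ell-1)/L})$. Each $W_\ell$ is independent of $(X_0,A_1,W_1,\dots,A_\ell)$. Generate each $A_\ell$ from its conditional law with a fresh uniform variable. This realizes the same joint law with $A_\ell=f_\ell(\omega_1,W_1,\dots,W_{\ell-1})$, where $\omega_1$ consists of $X_0$ and these uniform variables. Finally, replace the $f_\ell$ by bounded positive Lipschitz functions, with total mean-square error at most $1/L$.

Define
$$
\bar d_\ell:=\bar\alpha_\ell\sqrt{(1-\beta_\ell^2)/\delta},\qquad \bar b_\ell:=\bar q_\ell-\bar\alpha_{\ell+1}\beta_{\ell+1}/\sqrt\delta,\qquad \bar N_\ell:=\sigma^2+\sum_{l\ge\ell}(\bar b_l^2+\bar d_l^2),
$$
with $\bar b_L=\bar q_L$. As $L\to\infty$, the step functions with values $\sqrt L\bar\alpha_\ell$ and $\sqrt L\bar q_\ell$ converge to $\alpha$ and $q$ in $L^2$. Translation is continuous in $L^2$, so those with values $\sqrt L\bar b_\ell$ and $\sqrt L\bar d_\ell$ converge to $b$ and $d$. Hence
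\begin{equation}\label{eq:riemann}
\frac\delta2\sum_\ell\bar d_\ell^2/\bar N_\ell\to\cJ(b,d).
\end{equation}

The law of $\tilde X:=X_0+\sum_\ell A_\ell\chi(W_\ell)$ has no atoms, and it converges to that of $X_1$ in the Wasserstein distance $\mathcal W_2$. Choose $t_x$ so that $\PP[|\tilde X|\ge t_x]=\kappa(1-1/L)$. The quantile function of $|\tilde X|$ converges in $L^2$ to that of $|X_1|$, which is at most $\sqrt P$ and vanishes on $(0,1-\kappa)$. Consequently,
$$
\varepsilon_L^2:=\E\big(\tilde X-{\rm clip}(\tilde X){\bf 1}_{\{|\tilde X|\ge t_x\}}\big)^2\to0 .
$$

\subsection{State evolution}
We apply Lemma \ref{lem:se} with $\tilde\bw_\ell=\sqrt\delta\,\bw_\ell$ and $\tilde\bg_\ell=\bar q_\ell\bg_\ell$. We claim that, in the limit, the $w_\ell$ are i.i.d.\ standard Gaussian and independent of the seed, and the $g_\ell$ are i.i.d.\ standard Gaussian and independent of the symbols.

Suppose this holds before layer $\ell$. Then $u_1,\dots,u_\ell$ are orthonormal, which gives the claim for $w_\ell$. Since $\chi$ is odd, $v_\ell$ is orthogonal to the earlier $v_l$ and has second moment $\bar q_\ell^2$. This gives the claim for $g_\ell$. Oddness also shows that $\E[\partial v_\ell/\partial w_l]=0$ for $l<\ell$. The only nonzero correction coefficients are therefore
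$$
c_{\ell,\ell-1}=-\delta\beta_\ell/\bar q_{\ell-1},\qquad c'_{\ell,\ell}=\bar\alpha_\ell/\sqrt\delta,
$$
and these are the ones in \eqref{eq:iamp}.

The empirical law of $\tilde\bx$ thus converges to that of $\tilde X$. With probability tending to one, fewer than $k$ entries survive the threshold. The norm of each iterate is bounded by a polynomial in $\|\bH\|$ times $\sqrt n+\sum_\ell\|\bxi_\ell\|$. Hence the normalized inner products also converge in expectation, and $\frac1n\E\|\bx-\tilde\bx\|^2\to\varepsilon_L^2$.

On the event $\|\bH\|\le C_0$, the vector $\tilde\bx$ is Lipschitz in the symbols with a constant independent of $n$. Since $\tilde X$ has no atoms, the thresholding can be approximated in mean square by Lipschitz functions. Taking $F'=0$ when $\|\bH\|>C_0$, we conclude that the precoder is stable.

\subsection{Proof of Theorem \ref{th:stable}(b)}
The definitions of $\bg_\ell$ and $\bu_\ell$ give the exact identity
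$$
\by=\bH\bx_0+\sum_\ell(\bar d_\ell\bxi_\ell+\bar b_\ell\bg_\ell)+\bz+{\bf e},\qquad {\bf e}:=\bH(\bx-\tilde\bx).
$$
The vector $\bs_\ell:=\bH\bx_0+\sum_{l<\ell}(\bar d_l\bxi_l+\bar b_l\bg_l)$ is a function of $\cG_\ell$. In \eqref{eq:R}, take $U=\xi_{\ell,i}+c_\ell s_{\ell,i}$ with a constant $c_\ell$. The corresponding term equals
$$
\sh(\xi_{\ell,i})-\sh(U|y_i,\bH)\ge-\frac12\log\E\big(\xi_{\ell,i}-c_\ell(y_i-s_{\ell,i})\big)^2 .
$$
Equip random vectors with the inner product $\frac1m\E[{\bf a}^T{\bf a}']$, and let $\varrho_\ell$ be the cosine of the angle between $\bxi_\ell$ and $\by-\bs_\ell$. Jensen's inequality and the best choice of $c_\ell$ give
$$
R(F)\ge-\frac m{2n}\sum_\ell\log(1-\varrho_\ell^2)\ge\frac m{2n}\sum_\ell\varrho_\ell^2 .
$$

By state evolution, $\by-\bs_\ell-{\bf e}$ has limiting squared norm $\bar N_\ell\ge\sigma^2$ and limiting inner product $\bar d_\ell$ with $\bxi_\ell$. The norm of ${\bf e}$ is at most $C\varepsilon_L+o(1)$, with $C$ independent of $L$. The $\bxi_\ell$ are orthonormal, so Bessel's inequality controls their inner products with ${\bf e}$ jointly. Therefore
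$$
\liminf_nR(F)\ge\frac\delta2\Big(1+\frac{C\varepsilon_L}\sigma\Big)^{-2}\bigg(\Big(\sum_\ell\frac{\bar d_\ell^2}{\bar N_\ell}\Big)^{1/2}-\frac{C\varepsilon_L}\sigma\bigg)_+^2 .
$$
By \eqref{eq:riemann}, the right-hand side tends to $\cJ(b,d)$ as $L\to\infty$. \hfill$\square$

\section{Study of the scalar control problem at high SNR}
\noindent{\bf Organization of the proof.} We first show that the posterior mean of $X^\star$ gives a design of value $\sC^\star(\sigma)-o(1)$ when $\delta\ge\delta_c$. We then show that every design of that value must be close to this one, which forces $\delta\ge\delta_c$. The bounds on $\delta_c$ come last and do not use these two parts.

Constants do not depend on $\sigma$. We put $\varphi(\rho):=\rho-1-\log\rho\ge0$ and $I(\gamma):=I(X^\star;\sqrt\gamma X^\star+Z)$. For $\kappa<\delta$, we set $v:=\sigma^2/(1-\kappa/\delta)$ in this appendix. Then
\begin{equation}\label{eq:Cv2}
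\sC^\star(\sigma)=h_b(\kappa)+\frac\kappa2\log\frac{2\kappa P}{\pi ev}+\frac\delta2\varphi\Big(1-\frac\kappa\delta\Big).
\end{equation}
Let $\Sigma:={\bf 1}_{\{X^\star\ne0\}}$, and let $T$ be uniform on $[-\sqrt P,\sqrt P]$ and independent of $Z$. The chain rule gives
\begin{equation}\label{eq:D}
D(\gamma):=I(\gamma)-h_b(\kappa)-\frac\kappa2\log\frac{2P\gamma}{\pi e}=\kappa\big[\sh(T+Z/\sqrt\gamma)-\sh(T)\big]-\mathsf H\big(\Sigma\,|\,X^\star+Z/\sqrt\gamma\big).
\end{equation}
Both terms on the right tend to zero as $\gamma\to\infty$.

\subsection{Proof of Theorem \ref{th:threshold}(a)}\label{app:if}
Fix $\epsilon\in(0,1)$ and let $\Gamma:=(1-\epsilon)\kappa/v$.

\underline{Step 1: The main phase.} For $\gamma\in[0,\Gamma]$, let $X_\gamma$ be the posterior mean of $X^\star$ in Lemma \ref{lem:scalar}. Then $\alpha=M$ and $q^2=-M'$. Put $r(\gamma):=\gamma M(\gamma)/\delta$ and
$$
b:=q(1-r),\qquad d^2:=\frac{M^2}\delta-q^2r^2=\frac{M^2}\delta\Big(1+\frac{\gamma^2M'}\delta\Big).
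$$
The last expression is nonnegative because $\delta\ge\delta_c$, and \eqref{eq:budget} holds with equality. Differentiation shows that $\hat N:=M(1-r)$ satisfies $-\hat N'=b^2+d^2$.

\underline{Step 2: Rounding.} Let $t_0:=\Gamma^{-2/5}$ and $s:=\Gamma^{-9/20}$. If $|X_\Gamma|<t_0$, continue the martingale for one more unit of time so that it ends at $0$ or at $t_0\,{\rm sign}(X_\Gamma)$. Otherwise, keep it constant. In this phase, take $b=q$ and $d=0$.

Let $X'$ be a conditionally independent copy of $X^\star$ given the observation $Y_\Gamma$. Both $X^\star-Y_\Gamma/\Gamma$ and $X'-Y_\Gamma/\Gamma$ are $\mathcal N(0,1/\Gamma)$. By Jensen's and Markov's inequalities with high moments, $|X'-X^\star|$ and $|X_\Gamma-X^\star|$ are at most $s$ outside an event of probability $O(\Gamma^{-2})$. Thus
$$
\E\big[|X_\Gamma|{\bf 1}_{\{X^\star=0\}}\big]\le\E\big[|X'|{\bf 1}_{\{X^\star=0\}}\big]\le\E\big[|X'|{\bf 1}_{\{|X'|\le s\}}\big]+O(\Gamma^{-2})=O(s^2).
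$$
Since $s=o(t_0)$, for large $\Gamma$ the final value is nonzero with probability
$$
\E\min\{1,|X_\Gamma|/t_0\}\le\kappa-\tfrac12\PP[0<|X^\star|\le t_0/4]+O(s^2/t_0)\le\kappa .
$$
So we have a design. The variance added by the rounding is at most
$$
t_0\,\E\big[|X_\Gamma|{\bf 1}_{\{|X_\Gamma|<t_0\}}\big]=O(t_0s^2+t_0^3)=O(\Gamma^{-6/5})=o(\sigma^2).
$$

\underline{Step 3: The value.} Since $\Gamma M(\Gamma)\to\kappa$, we have $r(\Gamma)\to\kappa/\delta$ and $\hat N(\Gamma)/\sigma^2\to1/(1-\epsilon)$. For small $\sigma$, it follows that $N_\Gamma\le\hat N(\Gamma)$, and hence $0<N\le\hat N$ on $[0,\Gamma]$. Using $\gamma^2M'/\delta=\gamma r'-r$, we obtain
$$
\cJ\ge\frac\delta2\int_0^\Gamma\frac{d^2}{\hat N}\,d\gamma=\frac12\int_0^\Gamma\Big(M+\frac{\delta rr'}{1-r}\Big)d\gamma=I(\Gamma)+\frac\delta2\varphi(1-r(\Gamma)).
$$
By \eqref{eq:Cv2} and \eqref{eq:D}, this equals $\sC^\star(\sigma)+\frac\kappa2\log(1-\epsilon)+o(1)$. Let $\epsilon\to0$. The reverse inequality $\cR^\star\le\sC^\star+o(1)$ follows from Theorems \ref{th:capacity} and \ref{th:stable}(b). \hfill$\square$

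\subsection{Proof of Theorem \ref{th:threshold}(b)}\label{app:onlyif}
Take a design with $a\ge0$ and equality in \eqref{eq:budget}. Put $V_t:=v+\int_t^1q_s^2\,ds$, and pass to the clock $\gamma=\int_0^t\alpha_s^2/V_s^2\,ds$. Times at which $\alpha=0$ can be discarded, since $a,b,d$ vanish there. The design now lives on a finite interval $[0,\Gamma]$ and satisfies
$$
\alpha=V,\qquad V'=-q^2,\qquad V_\Gamma=v,\qquad -N'=V^2/\delta-q^2+2qb .
$$

\underline{Step 1: The loss at the users.} Let $\rho:=N/V$ and $\zeta:=b-q\rho$. Then $\rho_\Gamma=1-\kappa/\delta$, and direct differentiation gives
\begin{equation}\label{eq:rho}
\frac{b^2}N=\frac{\zeta^2}N+\frac{q^2}V-\frac V\delta-\rho',\qquad \Big(\frac{1-\rho}V\Big)'=\frac1\delta+\frac{2q\zeta}{V^2}.
\end{equation}
Inserting the first identity into \eqref{eq:J} yields
\begin{equation}\label{eq:user}
\cJ=\frac12\int_0^\Gamma V\,d\gamma+\frac\delta2\varphi\Big(1-\frac\kappa\delta\Big)-\mathcal L_1,\qquad \mathcal L_1:=\frac\delta2\Big[\varphi(\rho_0)+\int_0^\Gamma\frac{\zeta^2}N\,d\gamma\Big].
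\end{equation}

\underline{Step 2: The loss at the antennas.} We use a verification argument of the kind found in \cite{lehec}. Let $\epsilon:=v^{1/4}$, and let $\mu$ be the law of $(1+\epsilon/\sqrt P)X^\star$. Define
$$
\Phi(\gamma,y):=\log\int e^{yx-\gamma x^2/2}\mu(dx),\qquad Y_\gamma:=B_\gamma+\int_0^\gamma X_s\,ds .
$$
We have $\partial_\gamma\Phi=-\frac12(\Phi_{yy}+\Phi_y^2)$. By It\^o's formula, the process $\Theta_\gamma:=Y_\gamma X_\gamma-\gamma X_\gamma^2/2-\Phi(\gamma,Y_\gamma)$ starts at $0$ and has drift
$$
a-\frac\gamma2a^2+\frac12\big(X_\gamma-\Phi_y(\gamma,Y_\gamma)\big)^2 .
$$
Its stochastic integrals have mean zero, since $X$ and $\Phi_y$ are bounded. Using $\E a=V$ and $\int_0^\Gamma\gamma q^2d\gamma=\int_0^\Gamma V\,d\gamma-\Gamma v$, we get
\begin{equation}\label{eq:antenna}
\frac12\int_0^\Gamma V\,d\gamma=\E\Theta_\Gamma-\frac{\Gamma v}2-\mathcal L_2,\qquad \mathcal L_2:=\frac12\int_0^\Gamma\E\big(X_\gamma-\Phi_y(\gamma,Y_\gamma)\big)^2d\gamma .
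\end{equation}

The terminal value can be written as
$$
\Theta_\Gamma=-\log\int\exp\Big((Y_\Gamma-\Gamma X_\Gamma)(x-X_\Gamma)-\frac\Gamma2(x-X_\Gamma)^2\Big)\mu(dx).
$$
If $X_\Gamma=0$, the atom of $\mu$ gives $\Theta_\Gamma\le-\log(1-\kappa)$. In all cases, we may restrict the continuous part of $\mu$ to $|x-X_\Gamma|\le\epsilon$ and use $\cosh\ge1$. This gives
$$
\Theta_\Gamma\le\log\frac{2(\sqrt P+\epsilon)}{\kappa\,\mathcal Z(\Gamma)},\qquad \mathcal Z(\Gamma):=\int_{-\epsilon}^\epsilon e^{-\Gamma u^2/2}du\le2\epsilon .
$$
For small $\sigma$, the second bound is the larger one. Since $\PP[X_\Gamma\ne0]\le\kappa$,
$$
\E\Theta_\Gamma\le h_b(\kappa)+\kappa\log\frac{2(\sqrt P+\epsilon)}{\mathcal Z(\Gamma)} .
$$

Uniformly over $\Gamma\ge v^{-3/4}$, we have $\mathcal Z(\Gamma)=(1-o(1))\sqrt{2\pi/\Gamma}$. The function $\frac\kappa2\log\Gamma-\frac{\Gamma v}2$ is maximal at $\Gamma=\kappa/v$. In this range, \eqref{eq:Cv2}, \eqref{eq:user} and \eqref{eq:antenna} therefore give
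\begin{equation}\label{eq:slack}
\cJ\le\sC^\star(\sigma)+o(1)-\mathcal L_1-\mathcal L_2 ,
\end{equation}
where $o(1)$ does not depend on the design. If instead $\Gamma\le v^{-3/4}$, the monotonicity of $\mathcal Z$ gives $\cJ\le\frac{3\kappa}8\log(1/v)+C$. This is below $\sC^\star(\sigma)$ by an amount that tends to infinity.

\underline{Step 3: Rigidity.} Suppose that $\liminf_{\sigma\to0}[\sC^\star-\cR^\star]\le0$. By Step 2, along some sequence $\sigma\to0$ there are designs with $\Gamma\to\infty$, $\mathcal L_1\to0$ and $\mathcal L_2\to0$. Fix $G<\infty$.

Let $Y^\circ$ solve $dY^\circ=\Phi_y(\gamma,Y^\circ)\,d\gamma+dB$ with $Y_0^\circ=0$, and put $X^\circ_\gamma:=\Phi_y(\gamma,Y_\gamma^\circ)$. By Lemma \ref{lem:scalar}, $X^\circ$ is the posterior mean process for the prior $\mu$. Since $0\le\Phi_{yy}\le(\sqrt P+\epsilon)^2$, Gronwall's lemma gives
$$
\int_0^G\E(X_\gamma-X_\gamma^\circ)^2d\gamma\le C_G\mathcal L_2\to0 .
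$$
Now $\E[X_\gamma B_\gamma]=\int_0^\gamma V$. Also, $\E[X^\circ_\gamma B_\gamma]\to\int_0^\gamma M$, because $\mu$ is the law of $X^\star$ rescaled by a factor tending to one. Thus $\int_0^\gamma V\to\int_0^\gamma M$ in $L^2[0,G]$. These functions are concave and uniformly Lipschitz, and the limit is differentiable. As $G$ is arbitrary,
\begin{equation}\label{eq:VM}
V_\gamma\to M(\gamma)\quad\text{for every }\gamma>0 .
\end{equation}
In particular, $V$ stays bounded away from zero on $[0,G]$.

Next, $\mathcal L_1\to0$ implies $\rho_0\to1$. Then $N\le N_0=\rho_0V_0$ is bounded, so $\int\zeta^2\to0$. Since $\int q^2\le P$, the second identity in \eqref{eq:rho} shows that $(1-\rho)/V\to\gamma/\delta$ uniformly on $[0,G]$.

The constraint \eqref{eq:budget} gives $|q-b|\le V/\sqrt\delta$, and hence
$$
q\,\frac{|1-\rho|}V\le\frac1{\sqrt\delta}+\frac{|\zeta|}V .
$$
On any interval $[\gamma_1,\gamma_2]\subset(0,G]$, it follows that $q\le\sqrt\delta/\gamma$ up to an error that vanishes in $L^2$. By \eqref{eq:VM},
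$$
M(\gamma_1)-M(\gamma_2)=\lim\int_{\gamma_1}^{\gamma_2}q^2\,d\gamma\le\int_{\gamma_1}^{\gamma_2}\frac\delta{\gamma^2}\,d\gamma .
$$
Hence $-\gamma^2M'(\gamma)\le\delta$ for all $\gamma$, that is, $\delta\ge\delta_c$. This proves (b). \hfill$\square$

\subsection{Proof of Proposition \ref{prop:deltac}}\label{app:deltac}
By Lemma \ref{lem:scalar} and Jensen's inequality, $-M'(\gamma)\le\E(X^\star-\hat X)^4$ for every estimator $\hat X$. Soft-threshold $\sqrt\gamma X^\star+Z$ at level $\theta$ and divide by $\sqrt\gamma$. This estimator gives
$$
\delta_c\le\kappa\,\E(|Z|+\theta)^4+(1-\kappa)\,\E(|Z|-\theta)_+^4\le\kappa(3^{1/4}+\theta)^4+3(1-\kappa)e^{-\theta^2/2}.
$$
The choices $\theta=0$ and $\theta=\sqrt{2\log(1/\kappa)}$ give the two upper bounds.

Suppose that $\delta_c\le\kappa$. Integrating $-M'$ from $\gamma$ to infinity gives $M(\gamma)\le\kappa/\gamma$. The function $D$ in \eqref{eq:D} is then nonincreasing with limit $0$, so $D\ge0$.

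On the other hand, the cross-entropy of $T+Z/\sqrt\gamma$ with the density proportional to $\exp(-\sqrt\gamma(|u|-\sqrt P)_+)$ shows that
$$
\sh(T+Z/\sqrt\gamma)-\sh(T)\le C\gamma^{-1/2}.
$$
For large $\gamma$, the densities of $Z/\sqrt\gamma$ and $T+Z/\sqrt\gamma$ both exceed a positive constant on $|u|\le\sqrt{(\log\gamma)/\gamma}$. The error probability of the best estimate of $\Sigma$ is therefore at least $c\sqrt{(\log\gamma)/\gamma}$. Since $h_b(p)\ge\min(p,1-p)$, so is the conditional entropy in \eqref{eq:D}. Thus $D(\gamma)<0$ for large $\gamma$, a contradiction. \hfill$\square$

\section{Technical lemmas}
\begin{lemma}[Marton and Sato bounds \cite{marton,sato,elgamal}]\label{lem:marton}
Fix $\bH$.
\begin{enumerate}
\item[(i)] Let $U_1,\dots,U_N$ be jointly distributed with an input $\bx\in\mathcal X$, independently of the noise. Assume that each $I(U_p;U_1,\dots,U_{p-1})$ is finite, and assign each $U_p$ to a user $i(p)$. Then
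$$
\sC(\bH)\ge\sum_p\big[I(U_p;y_{i(p)})-I(U_p;U_1,\dots,U_{p-1})\big].
$$
\item[(ii)] If a channel $\bx\mapsto\by'$ gives each $y_i'$ the same conditional law as $y_i$, then $\sC(\bH)\le\sup I(\bx;\by')$, where the supremum is over input laws on $\mathcal X$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Gaussian min-max theorem \cite{gordon,toh}, in the form recalled in {\cite[Appendix A]{ma}}]\label{lem:gordon}
Let $(\bv,\by)$ and $\bu$ range over compact sets, and let $\psi(\bv,\by,\bu)$ be continuous. Let $\bg\in\R^m$ and ${\bf h}\in\R^n$ be independent standard Gaussian vectors. For every $t$,
$$
\PP\Big[\min_{\bv,\by}\max_\bu\ \bu^T\bH\bv+\psi\le t\Big]\le2\,\PP\Big[\min_{\bv,\by}\max_\bu\ \frac{\|\bv\|\bg^T\bu-\|\bu\|{\bf h}^T\bv}{\sqrt n}+\psi\le t\Big].
$$
\end{lemma}

\begin{lemma}[State evolution \cite{bm,jm}]\label{lem:se}
Attach i.i.d.\ side variables with all moments finite, independent of $\bH$, to the rows of $\bH$, and likewise to its columns. Consider finitely many steps of
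$$
\tilde\bw_\ell=\bH^T\bu_\ell-\sum_{l<\ell}c_{\ell,l}\bv_l,\qquad \tilde\bg_\ell=\bH\bv_\ell-\sum_{l\le\ell}c'_{\ell,l}\bu_l .
$$
Here $\bu_\ell$ is an entry-wise Lipschitz function of the row variables and of $\tilde\bg_1,\dots,\tilde\bg_{\ell-1}$. Similarly, $\bv_\ell$ is an entry-wise Lipschitz function of the column variables and of $\tilde\bw_1,\dots,\tilde\bw_\ell$. Let $(\tilde w_\ell)$ and $(\tilde g_\ell)$ be centered Gaussian sequences, independent of the side variables, defined recursively together with the coefficients by
$$
\E\tilde w_\ell\tilde w_l=\delta\,\E u_\ell u_l,\quad \E\tilde g_\ell\tilde g_l=\E v_\ell v_l,\quad c_{\ell,l}=\delta\,\E\frac{\partial u_\ell}{\partial\tilde g_l},\quad c'_{\ell,l}=\E\frac{\partial v_\ell}{\partial\tilde w_l}.
$$
Then, on each side, the joint empirical law of the iterates and the side variables converges to the law of their scalar counterparts, in $\mathcal W_2$ and in probability.
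\end{lemma}

\begin{lemma}[Scalar Gaussian channel \cite{eldan,gsv,wu}]\label{lem:scalar}
Let $X^\star$ be bounded, and let $Y_\gamma=\gamma X^\star+B'_\gamma$ with an independent Brownian motion $B'$. Put $X_\gamma=\E[X^\star|Y_\gamma]$. Then $B_\gamma:=Y_\gamma-\int_0^\gamma X_s\,ds$ is a Brownian motion, and $dX_\gamma={\rm Var}(X^\star|Y_\gamma)\,dB_\gamma$. Moreover,
$$
M'(\gamma)=-\E\big[{\rm Var}(X^\star|Y_\gamma)^2\big],\qquad I'(\gamma)=M(\gamma)/2 .
$$
For the law of $X^\star$ in Section \ref{sec4}, $\gamma M(\gamma)\to\kappa$ as $\gamma\to\infty$.
\end{lemma}

\begin{lemma}[Random matrices \cite{hmt,meckes}]\label{lem:rmt}
Under Assumptions \ref{ass:regime} and \ref{ass:channel}:
\begin{enumerate}
\item[(i)] $\PP[\|\bH\|>2+2\sqrt\delta]\le Ce^{-cn}$, and each moment of $\|\bH\|$ is bounded in $n$.
\item[(ii)] For fixed $S$ with $|S|=k\le m-4$ and $t\ge1$, $\PP\big[\|\bH_S^+\|\ge te\sqrt{mn}/(m-k+1)\big]\le t^{-(m-k)}$.
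\item[(iii)] A function on $SO(m)$ that is $K$-Lipschitz for the Frobenius norm exceeds its Haar mean by $t$ with probability at most $e^{-cmt^2/K^2}$.
\end{enumerate}
\end{lemma}

\end{document}
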